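# A Short Proof for Online Allocation with Traffic Spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esfandiari, Korula and Mirrokni introduced Robust Budgeted Allocation, in which forecast traffic is interleaved with an adversarial spike. They gave competitive ratios in terms of the share $\lambda$ of the optimum that comes from the forecast, by solving separate factor-revealing programs for the unweighted and weighted cases. We give a short proof of both guarantees. A single algorithm maximizes a concave potential offline on the forecast and greedily on everything else. Its analysis rests on one observation about placing one item, followed by convexity in one variable. In the unweighted case the proof gives the stronger ratio $1-(1-\lambda)e^{\lambda-1}$, which matches their hardness bound.

## 1 Introduction

In online budgeted allocation, advertisers with fixed budgets are known in advance and ad impressions arrive one by one. Each impression must be assigned on arrival, and the aim is to collect as much of the budgets as possible. When bids are small compared with budgets, the best ratio against an adversary is $1-1/e$ [KP00, MSVV07]. When impressions are sampled from a known distribution, a ratio close to $1$ is possible.

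Real traffic often follows a forecast until some event adds a burst that nobody predicted. Esfandiari, Korula and Mirrokni [EKM15] model this by letting an adversary insert arbitrary items into a stochastic sequence. An instance is $\lambda$-stochastic if the stochastic items supply a $\lambda$ fraction of the optimum. Their main result is that, without knowing $\lambda$, one can achieve

- the ratio $\lambda+(1-\lambda)^2(1-1/e)$ in the unweighted case [EKM15, Theorem 3.1], and
- a ratio $R(\lambda)$, given by an explicit minimization in two variables, in the weighted case [EKM15, Theorem 3.16].

Each proof sets up a mathematical program with variables for every advertiser. It then brings a worst-case solution into a normal form through a series of exchange arguments.

**Our Results and Techniques.** We prove both guarantees, with one deterministic algorithm and arbitrary budgets. The stochastic arrivals and the indivisibility of items are treated in full. Theorem 3.2 covers the unweighted case, with the larger ratio $1-(1-\lambda)e^{\lambda-1}$, and Theorem 3.3 covers the weighted case. The only outside facts we use are a Chernoff bound and two textbook properties of bipartite matchings. We do not revisit the hardness theorem of [EKM15] or its results on simultaneous approximation.

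The algorithm of [EKM15] reserves capacity for the forecast and runs Balance on the capacity that remains. We instead count the reservations as load, so that the offline and online decisions optimize the *same* potential. Both kinds of decision then obey the same bound on the gain from placing an item. Summing that bound gives two inequalities (Lemma 3.1), and these replace both programs.

In the unweighted case, we compare the algorithm with an optimum that loads every advertiser at least as heavily as the reservations do. The theorem then follows from a tangent line, one advertiser at a time. In the weighted case it follows from Jensen's inequality.

### 1.1 Other Related Work

**Semi-online matching.** The closest later work is by Kumar, Purohit, Schild, Svitkina and Vee [KPS+19], who study unweighted matching when the predicted vertices are known exactly. They already obtain the ratio $1-(1-\lambda)e^{\lambda-1}$ for fractional matchings, so that ratio is theirs. Their proof combines the matching skeleton decomposition [GKK12] with a primal-dual analysis of water-filling. They also obtain $\lambda+(1-\lambda)^2(1-1/e)$ for integral matchings with unit capacities, a regime we do not address. That proof uses the skeleton and a majorization argument over its levels, with further work when there is no perfect matching.

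Our proof needs no decomposition, no ordering of the advertisers and no special treatment of imperfect matchings. The same lemma also handles arbitrary small bids.

**Potential functions.** The discount $1-e^{z-1}$ is due to Mehta, Saberi, Vazirani and Vazirani [MSVV07]. Part (i) of Lemma 3.1 is the familiar accounting for their algorithm [BJN07, DJ12], started from nonzero loads. The view of Balance as greedy on a regularized objective is developed in [FN22, NU26]. From [EKM15] we take the potential $z-e^{z-1}$ and the idea of maximizing it on a slightly shrunken expected instance. Part (ii) of Lemma 3.1 is a discrete form of their first-order optimality constraint. Both [EKM15] and [KPS+19] also use augmenting paths to choose a convenient optimum. Our contribution is the short route from these ingredients to the theorems.

## 2 Preliminaries and Techniques

### 2.1 Model

Each agent $j$ has a capacity $c_j>0$. An item $i$ is a vector of weights $w_{ij}\ge 0$, with weight $0$ on non-edges. We assume $w_{ij}\le\eta c_j$ throughout; the large-degree assumption of [EKM15] is the limit $\eta\to0$. The instance is *unweighted* if all nonzero weights are equal.

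An *allocation* gives each item to at most one agent without exceeding any capacity. A *fractional* allocation may split items. The *load* of an agent is the fraction of its capacity in use. Operations and inequalities on vectors are coordinatewise, and we write

$$\langle z\rangle=\sum_j c_jz_j .$$

Thus an allocation with load vector $z$ has value $\langle z\rangle$. For a multiset $M$ of items, $\mathrm{Opt}(M)$ is the largest value of an allocation of $M$. The sum of multisets is denoted by $+$.

The algorithm knows the agents and a *forecast* $(D,f)$, where $D$ gives probability $p_\tau>0$ to each item type $\tau$. The input $I$ contains a multiset $S$ of $f$ independent draws from $D$. The remaining items form a multiset $A$. An adversary, possibly adaptive, chooses $A$ and the interleaving, and the algorithm is not told which items belong to $S$. As in [EKM15], we fix $0<\varepsilon\le 1/2$ and assume the *long input condition*: $f\ge2$ and

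$$\varepsilon^2fp_\tau\ge15\ln f\qquad\text{for all }\tau .$$

(The proofs also apply to the empty forecast $f=0$.)

Let $\mathrm{ALG}$ be the expected value obtained by the algorithm, and let $\mathrm{OPT}=\mathbb E[\mathrm{Opt}(I)]>0$. The competitive ratio is $\mathrm{ALG}/\mathrm{OPT}$.

Choose an optimal allocation $\mathit{Sol}$ for every outcome so as to maximize the expected value obtained from $S$. The instance is *$\lambda$-stochastic* if this expected value is $\lambda\,\mathrm{OPT}$. Let $t$ and $y$ be the expected load vectors that $\mathit{Sol}$ creates from $S$ and from $A$, respectively. Then

$$t+y\le1,\qquad \langle t\rangle=\lambda\,\mathrm{OPT},\qquad \langle y\rangle=(1-\lambda)\,\mathrm{OPT}.$$

### 2.2 Planning from a Forecast

Let $P$ contain $n_\tau=\lceil(1-\varepsilon)fp_\tau\rceil$ copies of each type $\tau$, and let $G$ be the event $P\subseteq S$. The next lemma contains all the probability we need.

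**Lemma 2.1.**

(a) $\Pr[\text{not }G]\le\varepsilon$ and $\mathrm{Opt}(P)\le2\,\mathrm{OPT}$.

(b) $(1-\varepsilon)t$ is the load vector of a fractional allocation of $P$.

*Proof.* (a) The Chernoff bound says that a binomial variable with mean $\mu$ is below $(1-\varepsilon)\mu$ with probability at most $e^{-\varepsilon^2\mu/2}$. So $S$ has fewer than $n_\tau$ items of type $\tau$ with probability at most $f^{-7}$. There are at most $1/\min_\tau p_\tau\le\varepsilon f$ types, and a union bound gives the first claim. On $G$ we have $P\subseteq I$, so $\mathrm{OPT}\ge(1-\varepsilon)\mathrm{Opt}(P)$.

(b) Let $m_{\tau j}$ be the expected number of items of $S$ of type $\tau$ that $\mathit{Sol}$ gives to $j$. Send a fraction $(1-\varepsilon)m_{\tau j}/n_\tau$ of each copy of $\tau$ to $j$. These fractions sum to at most $1$ because $\sum_jm_{\tau j}\le fp_\tau$. ∎

### 2.3 Placing One Item

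For $z\in[0,1]$, define

$$\varphi(z)=z-e^{z-1},\qquad \psi(z)=\varphi'(z)=1-e^{z-1}.$$

The function $\psi$ is decreasing, concave and $1$-Lipschitz, with $\psi(0)=1-1/e$ and $\psi(1)=0$. The *potential* of a load vector $z$ is $\langle\varphi(z)\rangle$. By the mean value theorem, giving item $i$ to agent $j$ raises the potential by $w_{ij}\psi(\xi)$ for some $\xi$ between the old and new loads of $j$. These two loads differ by at most $\eta$.

To place an item *greedily* is to give it to the agent, among those with room for it, where the potential rises most. If no agent has room, the item is discarded.

**Lemma 2.2.** If the current loads are at most $z$, where $z\le 1$, then placing item $i$ greedily raises the potential by at least $w_{ij}(\psi(z_j)-\eta)$, for every agent $j$.

*Proof.* If $j$ has room, giving $i$ to $j$ already gains this much. Otherwise $z_j>1-\eta$, so $\psi(z_j)\le\eta$ and the claimed bound is at most $0$. ∎

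## 3 Robust Online Budgeted Allocation

We use the same algorithm in both cases. It does not depend on $\lambda$ or $\eta$.

1. Choose an allocation of $P$ of maximum potential, called the *plan*. Let $x$ be its load vector. Reserve this capacity, so that the loads start at $x$.
2. For each type $\tau$, treat the first $n_\tau$ arriving items of type $\tau$ as the plan treats its $n_\tau$ copies. These items use the reservations and do not change the loads.
3. Place every other item greedily.

As in the weighted algorithm of [EKM15], the plan is an exact maximizer; we are concerned only with the competitive ratio.

Let $B$ be the multiset of items handled in Step 3, so that $B\subseteq I\subseteq P+B$. Let $\ell\ge x$ be the final load vector, including reservations. The vector $x$ is deterministic, while $B$ and $\ell$ are random.

On $G$ every reservation is used, and the algorithm earns $\langle\ell\rangle$. Otherwise it falls short of this by at most $\langle x\rangle\le\mathrm{Opt}(P)$. Lemma 2.1(a) therefore gives

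$$\mathrm{ALG}\ge\mathbb E\langle\ell\rangle-2\varepsilon\,\mathrm{OPT}.\tag{1}$$

Both theorems follow from the next lemma, which holds in every outcome.

**Lemma 3.1.**

(i) If $v$ is the load vector of an allocation of $B$, then
$$\langle\ell\rangle\ge\langle x+v\psi(x)\rangle-\eta\langle v\rangle .$$

(ii) If $q$ is the load vector of a fractional allocation of $P$, then
$$\langle x\psi(x)\rangle\ge\langle q\psi(x)\rangle-\eta\langle x+q\rangle .$$

*Proof.* (i) The loads never exceed $\ell$, and the potential never decreases. Apply Lemma 2.2 to each item that the given allocation assigns, with $j$ the agent that receives it there. Summing,

$$\langle\varphi(\ell)-\varphi(x)\rangle\ge\langle v\psi(\ell)\rangle-\eta\langle v\rangle .$$

Since $\varphi(z)=z+\psi(z)-1$, this says that

$$\langle\ell-x\rangle\ge\langle v\psi(\ell)+\psi(x)-\psi(\ell)\rangle-\eta\langle v\rangle .$$

Finally, $\psi(x)-\psi(\ell)\ge v\,(\psi(x)-\psi(\ell))$, because $\ell\ge x$ and $v\le1$.

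(ii) For $i\in P$, put $\pi_i=w_{ik}(\psi(x_k)+\eta)$ if the plan gives $i$ to agent $k$, and $\pi_i=0$ if the plan discards $i$. Removing $i$ from the plan lowers the potential by at most $\pi_i$. Placing it back greedily cannot improve on the plan, so Lemma 2.2 gives

$$w_{ij}(\psi(x_j)-\eta)\le\pi_i\qquad\text{for all }j .$$

Multiply by the fraction of $i$ that the given allocation sends to $j$, and sum over $i$ and $j$. As $\pi_i\ge 0$, we obtain

$$\langle q(\psi(x)-\eta)\rangle\le\sum_i\pi_i=\langle x(\psi(x)+\eta)\rangle .\qquad ∎$$

### 3.1 The Unweighted Case

Let $g(r)=1-(1-r)e^{r-1}=r+(1-r)\psi(r)$. By concavity, $\psi(r)\ge(1-1/e)(1-r)$, so

$$g(\lambda)\ge\lambda+(1-\lambda)^2(1-1/e).$$

The following theorem therefore implies [EKM15, Theorem 3.1]. Its ratio matches the hardness bound of [EKM15, Theorem 3.23].

**Theorem 3.2.** Under the long input condition, the algorithm has competitive ratio at least $g(\lambda)-6(\varepsilon+\eta)$ on unweighted $\lambda$-stochastic instances.

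*Proof.* If the common weight is $w$, allocations are matchings of items to slots, where agent $j$ has $\lfloor c_j/w\rfloor$ slots. We use two standard facts about bipartite matchings. First, any matching can be made maximum by augmenting paths, and augmenting never frees a slot. Second, no fractional matching is larger than a maximum matching.

Since $\varphi$ is strictly increasing, the first fact shows that the plan is a maximum matching of $P$. The fractional allocation in Lemma 2.1(b) respects the slot counts, because $\mathit{Sol}$ always does. The second fact then gives

$$\langle x\rangle=\mathrm{Opt}(P)\ge(1-\varepsilon)\lambda\,\mathrm{OPT}.\tag{2}$$

Fix an outcome, and augment the plan to an optimal allocation of $P+B$. Its load vector $u$ satisfies $x\le u\le1$. Write $u=q+v$, where $q$ comes from $P$ and $v$ from $B$. Adding the two parts of Lemma 3.1,

$$\langle\ell\rangle\ \ge\ \langle x+(u-x)\psi(x)\rangle-\eta\langle u+x\rangle\ \ge\ \langle u-(u-x)e^{x-1}\rangle-2\eta\langle u\rangle .$$

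The function $g$ is convex on $[0,1]$, since $g'(r)=re^{r-1}$ is increasing. Its tangent at $\lambda$ is $a+br$, where

$$a=1-(1-\lambda+\lambda^2)e^{\lambda-1}\ge0,\qquad b=\lambda e^{\lambda-1}\in[0,1].$$

If $u_j>0$, then $x_j\le x_j/u_j\le1$, and so

$$u_j-(u_j-x_j)e^{x_j-1}\ \ge\ u_j\,g(x_j/u_j)\ \ge\ au_j+bx_j .$$

If $u_j=0$, the two outer expressions vanish. Hence

$$\langle\ell\rangle\ge a\langle u\rangle+b\langle x\rangle-2\eta\langle u\rangle .$$

Now $\mathrm{Opt}(I)\le\langle u\rangle\le\mathrm{Opt}(I)+\mathrm{Opt}(P)$, so $\mathrm{OPT}\le\mathbb E\langle u\rangle\le3\,\mathrm{OPT}$. Taking expectations and using (1) and (2),

$$\mathrm{ALG}\ge(a+b\lambda-3\varepsilon-6\eta)\,\mathrm{OPT}.$$

Since $a+b\lambda=g(\lambda)$, the theorem follows. ∎

### 3.2 The Weighted Case

The weighted guarantee of [EKM15] is stated as a plotted curve. The curve is the minimum of the expression at the end of the proof of their Lemma 3.18, namely

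$$R(\lambda)=\min_{\alpha_1,\alpha_2\in[0,1]}\Big\{(1-\lambda)\Big(1-\frac1e+\frac{\alpha_1}e\Big)+\lambda\alpha_2+\frac e{e-1}\max\{0,H(\alpha_1,\alpha_2)\}\Big\},$$

where

$$H(\alpha_1,\alpha_2)=\lambda(1-\alpha_2)\psi(\alpha_2)-(1-\lambda)\Big(\alpha_1-e^{\alpha_1-1}+\frac1e\Big).$$

In our proof, $\alpha_1$ and $\alpha_2$ are simply two averages of the reserved loads.

**Theorem 3.3.** Under the long input condition, the algorithm has competitive ratio at least $R(\lambda)-6(\varepsilon+\eta)$ on all $\lambda$-stochastic instances.

*Proof.* Scale the weights and capacities so that $\mathrm{OPT}=1$. We first apply Lemma 3.1 to $\mathit{Sol}$.

In each outcome, delete as few items from $A$ as possible so that the rest is contained in $B$ as a multiset. Step 2 takes at most $n_\tau$ items of type $\tau$, so the deleted items form a submultiset of $P$. On $G$ nothing is deleted, because $S$ alone has at least $n_\tau$ items of each type. By Lemma 2.1(a), the expected value of the deleted items in $\mathit{Sol}$ is at most $2\varepsilon$. Apply Lemma 3.1(i) to the restriction of $\mathit{Sol}$ to the rest of $A$. Taking expectations, and using $\psi\le 1$ and (1), we get

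$$\mathrm{ALG}\ge\langle x+y\psi(x)\rangle-(4\varepsilon+\eta).\tag{3}$$

By Lemma 2.1(b), we may take $q=(1-\varepsilon)t$ in Lemma 3.1(ii). Since $\langle t\rangle\le1$ and $\langle x\rangle\le2$, this gives

$$\langle x\psi(x)\rangle\ge\langle t\psi(x)\rangle-(\varepsilon+3\eta).\tag{4}$$

Let $s=1-t-y\ge0$, and define

$$\alpha_1=\frac{\langle yx\rangle}{1-\lambda},\qquad \alpha_2=\frac{\langle tx\rangle}{\lambda},\qquad \gamma=\langle sx\rangle\ge0 ,$$

reading $0/0$ as $0$. Thus $\alpha_1,\alpha_2\in[0,1]$ are the averages of the $x_j$ with weights $c_jy_j$ and $c_jt_j$, and $\langle x\rangle=(1-\lambda)\alpha_1+\lambda\alpha_2+\gamma$. Substituting $\psi(x)\ge(1-1/e)(1-x)$ into (3) yields

$$\mathrm{ALG}\ge(1-\lambda)\Big(1-\frac1e+\frac{\alpha_1}e\Big)+\lambda\alpha_2+\gamma-(4\varepsilon+\eta).\tag{5}$$

It remains to bound $\gamma$ from below. Using $\psi\le1-1/e$, then $s=1-t-y$ and (4),

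$$(1-1/e)\,\gamma\ \ge\ \langle sx\psi(x)\rangle\ \ge\ \langle t(1-x)\psi(x)\rangle-\langle yx\psi(x)\rangle-(\varepsilon+3\eta).$$

On $[0,1]$ the function $(1-z)\psi(z)$ is convex and $z\psi(z)$ is concave, since their second derivatives are $(1+z)e^{z-1}$ and $-(2+z)e^{z-1}$. Jensen's inequality gives

$$\langle t(1-x)\psi(x)\rangle\ge\lambda(1-\alpha_2)\psi(\alpha_2),\qquad \langle yx\psi(x)\rangle\le(1-\lambda)\alpha_1\psi(\alpha_1).$$

Also $\alpha_1\psi(\alpha_1)\le\int_0^{\alpha_1}\psi=\alpha_1-e^{\alpha_1-1}+1/e$. Together with $\gamma\ge0$, these bounds show that

$$\gamma\ge\frac e{e-1}\Big(\max\{0,H(\alpha_1,\alpha_2)\}-(\varepsilon+3\eta)\Big).$$

Substitute this into (5). The total error is $4\varepsilon+\eta+\frac e{e-1}(\varepsilon+3\eta)\le6(\varepsilon+\eta)$. ∎

**Remark 3.4.** The algorithm also keeps the adversarial guarantee for every $\lambda$. With $u=t+y\le1$, we have

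$$x+(u-x)\psi(x)=u\psi(x)+xe^{x-1}\ge u\,g(x)\ge(1-1/e)\,u .$$

Adding (3) and (4) therefore gives a ratio of at least $1-1/e-5\varepsilon-4\eta$.
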